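\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\n}{\mathbf{n}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\title{Loss of uniform regularity for rescaled tSNE\\ in low data dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Murray and Pickarski showed that minimizers of the continuum energy of rescaled tSNE are smooth. We ask whether this smoothness, measured relative to the size $L$ of the embedding, is uniform as the attraction weakens and $L\to\infty$. For planar embeddings of data of dimension $d=2,3,4$ it never is. For every smooth positive density on a smooth bounded domain, every global minimizer has second derivatives of size at least $L^{6/(d+1)-o(1)}$. For $d=2,3$ we prove bounds of this kind in every output dimension $m\ge2$, and for $d=2$ we find the exact growth exponent of every H\"older norm. Dimension five is critical for planar embeddings, in the following sense: some density admits normalized minimizers converging to a $C^2$ map with Neumann boundary conditions if and only if $d\ge5$.
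\end{abstract}

\section{Introduction}
The tSNE algorithm \cite{vdMH} draws a picture of a data set by balancing an attraction between neighbors against a repulsion between all pairs of points. One would like to know how regularly a position in the picture depends on the data point it represents. Murray and Pickarski \cite{MP} gave an answer for large samples. They strengthened the attraction so that the energy has a continuum limit, and showed that this limit has minimizers, which solve an elliptic system and are therefore smooth. They left the consequences of this regularity for further study.

Their energy has one parameter, which sets the strength of the attraction. Under strong attraction the picture is no larger than the tSNE kernel. A picture which resolves many groups of points needs weak attraction, and the elliptic estimates deteriorate in that regime. The natural improvement of their regularity theorem would be an estimate independent of the parameter, once the picture is rescaled to unit size.

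This work shows that for planar pictures of data of dimension two, three or four, no such estimate holds for second derivatives. It fails at a polynomial rate, for every smooth positive density on a smooth bounded domain. The obstruction is at the rim of the picture, where a smooth map must place more mass than the attraction can hold. From dimension five on, explicit examples show that the limiting embedding can be real analytic.

\section{Setup and Main Results}
\subsection{Problem Setup}
Throughout, $d,m\ge2$, the domain $\Omega\subset\R^d$ is bounded, connected and $C^\infty$, and $\mu(dx)=\rho(x)dx$ is a probability measure with $\rho$ smooth and strictly positive on $\bar\Omega$. For $T\in H^1(\Omega;\R^m)$, the energy of \cite{MP} is
\begin{equation}\label{KL}
\KL(T)=\frac{\kappa^{2/d}}{2\pi e}\int_\Omega|\nabla T|^2\rho^{1-2/d}dx+\log\left(\iint_{\Omega\times\Omega}\frac{\rho(x)\rho(x')}{1+|T(x)-T(x')|^2}dxdx'\right).
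\end{equation}
Existence and regularity of minimizers, for each $\kappa>0$, are Theorems 2.6 and 2.7 of \cite{MP}. We write $T_\kappa$ for an arbitrary global minimizer, translated so that $\int T_\kappa\,d\mu=0$. For $\beta=j+\alpha$ with $j$ a nonnegative integer and $0<\alpha\le1$, we write $\|\cdot\|_\beta$ for the norm of $C^{j,\alpha}(\bar\Omega)$.

\subsection{Exaggeration and the Size of the Embedding}
The energy \eqref{KL} arises from $n$ samples with perplexity $P=\kappa nh_n^d$, when the attraction is exaggerated by the factor $A=h_n^{-2}$. It is convenient to replace $\kappa$ by the length
\[
L:=\sqrt{2\pi e}\,\kappa^{-1/d}=\sqrt{2\pi e/A}\,(n/P)^{1/d}.
\]
Lowering the exaggeration, or the perplexity, thus increases $L$. We study the continuum problem as $\kappa\to0$, that is, as $L\to\infty$. Terms written $o(1)$ may depend on $\Omega,\rho,m,\beta$, but are uniform over the choice of minimizer.

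\subsection{Main Results}
Our first proposition identifies $L$ as the size of the picture and gives the estimates against which the lower bounds should be read.

\begin{prop}[A Priori Bounds]\label{upper}
For all $d,m\ge2$ and $\beta>0$, as $\kappa\to0$,
\[
\diam T_\kappa(\Omega)=L^{1+o(1)},\qquad\|T_\kappa\|_\beta\le L^{\max\{1,\beta\}+o(1)},\qquad\sup_{y\in\R^m}\mu\big(|T_\kappa-y|\le1\big)\le L^{-2+o(1)}.
\]
\end{prop}

A uniform regularity theorem would assert that $\|T_\kappa\|_\beta\le CL$. The proposition nearly gives this for $\beta\le1$. Our main result rules it out above an explicit exponent.

\begin{theorem}[Loss of Regularity]\label{lower}
Let $q=\min\{d,m\}$, suppose that $d+q\le6$, and set
\[
\beta_*=\frac{d-q+3}{5-q}.
\]
Then for every $\Omega$ and $\rho$ as above and every $\beta\in(\beta_*,2]$,
\[
\|T_\kappa\|_\beta\ge L^{\beta/\beta_*-o(1)}\qquad\text{as }\kappa\to0.
\]
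\end{theorem}

The cases covered are the following, with factors $L^{-o(1)}$ omitted.
\begin{center}
\begin{tabular}{c|cccc}
&$d=2$, $m\ge2$&$d=3$, $m=2$&$d=3$, $m\ge3$&$d=4$, $m=2$\\\hline
$\beta_*$&$1$&$4/3$&$3/2$&$5/3$\\
lower bound on $\|\nabla^2T_\kappa\|_\infty$&$L^2$&$L^{3/2}$&$L^{4/3}$&$L^{6/5}$
\end{tabular}
\end{center}
No cluster structure is assumed: the theorem applies to the uniform distribution on a ball. For two-dimensional data the upper and lower bounds meet.

\begin{corollary}[Exact Rates]\label{exact}
If $d=2$ and $m\ge2$, then $\|T_\kappa\|_\beta=L^{\max\{1,\beta\}+o(1)}$ for every $\beta>0$.
\end{corollary}

For planar embeddings $\beta_*=(d+1)/3$, which reaches $2$ when $d=5$. The next theorem shows that the behavior of minimizers changes in that dimension. By a \emph{limiting embedding} we mean an $L^2$ limit of $T_\kappa/L$ along a sequence $\kappa\to0$. Every such sequence of minimizers has a convergent subsequence, by Lemma \ref{basic} below.

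\begin{theorem}[Critical Dimension]\label{critical}
Let $m=2$.
\begin{enumerate}
\item[(i)] If $d\le4$ and $\beta>(d+1)/3$, then for every $\Omega$ and $\rho$, no limiting embedding $v$ satisfies both $\|v\|_\beta<\infty$ and the Neumann condition $\partial_\n v=0$.
\item[(ii)] If $d\ge5$, there exist $\Omega$ and $\rho$ for which every limiting embedding is real analytic on $\bar\Omega$ and satisfies the Neumann condition.
\end{enumerate}
\end{theorem}

Finally, with enough output dimensions the uniform estimate itself can hold. Some restriction on the dimensions in Theorem \ref{lower} is therefore necessary.

\begin{theorem}[Uniformly Smooth Minimizers]\label{smooth}
If $d,m\ge6$, there exist $\Omega$ and $\rho$ such that for all small $\kappa$ the minimizer is unique up to rigid motions, and $\|T_\kappa\|_\beta\le C_\beta L$ for every $\beta>0$.
\end{theorem}

\begin{remark}
We do not know whether the exponents in Theorem \ref{lower} are attained when $d=3,4$. Theorem \ref{critical}(ii) concerns the limit, and does not bound $\nabla^2T_\kappa$ at positive $\kappa$. All of our results concern global minimizers of the continuum energy, rather than finite samples or gradient descent.
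\end{remark}

\section{Related Works}
Large data limits for tSNE were first obtained by Auffinger and Fletcher \cite{AF}, for perplexity proportional to $n$. The model \eqref{KL} comes from \cite{MP}, where the bandwidth tends to zero. The regularity theorem there is qualitative and holds at fixed $\kappa$. We are not aware of earlier upper or lower bounds on the derivatives of its minimizers in terms of $\kappa$. The effect of varying the attraction was studied empirically in \cite{BBK}.

The closest later work is that of Calder, Huang, Murray and Pickarski \cite{CHMP}. They show that for a fixed, suitably regular map into the plane, the repulsion of a large multiple of that map is governed by the $L^2$ norm of the embedded density. Adding a Dirichlet term gives their continuum energy for the SNE algorithm, which they show has minimizers in $H^1$. This energy is also the limit of \eqref{KL} as $\kappa\to0$ when $m=2$. Our proof of Theorem \ref{critical} therefore also gives an obstruction to smoothness for their minimizers, and explicit minimizers when $d\ge5$. Other recent works establish different limitations of tSNE, concerning exaggerated clusters \cite{BSV}, high-dimensional inputs \cite{LM} and the number of critical points \cite{HM}.

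Our methods have several precedents. For interaction energies on measures, Balagu\'e, Carrillo, Laurent and Raoul \cite{BCLR} used second-order optimality to show that strong repulsion excludes thin supports, and \cite{CDM} proves density bounds. The proof of Theorem \ref{lower} uses the second variation for a similar purpose. In our problem the measure is the image of a Sobolev map, so mass cannot be split freely, and Lemma \ref{noise} is designed to overcome this. We also use Campanato's harmonic comparison method \cite{Gia}, a form of Glaeser's inequality for nonnegative functions \cite{Gla}, and the classical extremal property of the parabolic density, familiar from kernel density estimation \cite{Epa}.

\section{Proof of Main Results}
\subsection{Normalization and Necessary Conditions}
Let $\delta=1/L$, which we assume to be small, and put $\Lambda=\log L$, $u=\delta T_\kappa$ and $w=\rho^{1-2/d}$. Positive constants $c,C$ are independent of $\delta$ and of the minimizer. We write $X\lesssim Y$ for $X\le C\Lambda^CY$. Double integrals are against $\mu\otimes\mu$ unless indicated otherwise. Define
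\[
k(z)=\frac1{\delta^2+|z|^2},\qquad D(v)=\int_\Omega w|\nabla v|^2dx,\qquad Z(v)=\iint k(v(x)-v(x')),
\]
and abbreviate $Z=Z(u)$. Then $\KL(Lv)=D(v)+\log Z(v)-2\Lambda$. As $\log s\le s-1$, minimality gives
\begin{equation}\label{min}
D(u)+1\le D(v)+Z(v)/Z\qquad\text{for all }v\in H^1(\Omega;\R^m),
\end{equation}
with equality at $v=u$.

Write $z=u(x)-u(x')$, $k=k(z)$ and $[\phi]=\phi(x)-\phi(x')$. Varying the $i$th component of $u$ in \eqref{min} by a Lipschitz function $\phi$, the first and second derivatives give
\begin{align}
\iint z_i[\phi]\,k^2&=Z\int_\Omega w\nabla u_i\cdot\nabla\phi\,dx,\label{first}\\
\iint|[\phi]|^2\big(k^2-4z_i^2k^3\big)&\le Z\,D(\phi).\label{second}
\end{align}
By summing over components, \eqref{second} also holds for vector-valued $\phi$.

Let $\nu=u_\#\mu$, $K=k/Z$ and $\Phi=K*\nu$. Then \eqref{first} is the weak form of
\begin{equation}\label{EL}
\nabla\cdot(w\nabla u)=\rho\,\nabla\Phi(u)\ \text{ in }\Omega,\qquad\partial_\n u=0\ \text{ on }\partial\Omega.
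\end{equation}
All derivatives of $\Phi$ are bounded, so the $W^{2,p}$ and Schauder estimates for the Neumann problem \cite{Lie} give $u\in C^\infty(\bar\Omega)$.

\begin{lemma}\label{basic}
We have $D(u)\le1$, $c\le Z\le C\Lambda$ and $\diam u(\Omega)\ge c\Lambda^{-1/2}$.
\end{lemma}
\begin{proof}
Taking $\phi=u_i$ in \eqref{first} and summing gives $ZD(u)=\iint|z|^2k^2\le Z$. The Jensen and Poincar\'e inequalities then give $Z\ge(\delta^2+\iint|z|^2)^{-1}\ge c$. The competitor $v(x)=(x_1,x_2,0,\dots,0)$ has $D(v)\le C$ and $Z(v)\le C\Lambda$, so $Z\le e^{D(v)}Z(v)\le C\Lambda$. The last claim follows from $Z\ge(\delta^2+(\diam u(\Omega))^2)^{-1}$.
\end{proof}

\subsection{A Priori Bounds}
The kernel $K$ is a positive mixture of Gaussians. Hence
\[
\langle\sigma,\sigma'\rangle=\iint K(y-y')\,d\sigma(y)d\sigma'(y')
\]
is a positive semidefinite form on finite signed measures. We denote its seminorm by $\|\cdot\|_K$, so that $\|\nu\|_K=1$. If $s\le C$ and a random vector $Y\in\R^m$ has density at most $Cs^{-m}$, then for every $y$
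\begin{equation}\label{smallball}
\E K(y+Y)\lesssim\max\{s,\delta\}^{-2}.
\end{equation}
Indeed, the expectation is at most $Cs^{-2}+Cs^{-m}\int_{B_s}K\le C\Lambda s^{-2}$, and also $K\le C\delta^{-2}$.

The following lemma, proved in the appendix, lets us compare $u$ with maps blurred by independent noise. Apart from a cutoff term, the cost depends only on the mass which is moved.

\begin{lemma}\label{noise}
There is a symmetric random vector $\xi\in[-1,1]^m$, with density bounded above and below on that cube, with the following property. Let $v\in H^1(\Omega;\R^m)$, let $a\in H^1(\Omega)\cap C(\bar\Omega)$ take values in $[0,1]$, and let $\tilde\nu$ be the law of $v(X)+a(X)\xi$, where $X\sim\mu$ is independent of $\xi$. Then
\[
D(u)+\|\nu\|_K^2-D(v)-\|\tilde\nu\|_K^2\lesssim\int_\Omega|\nabla a|^2dx+\mu(a>0).
\]
\end{lemma}

Let $U_s$ be the uniform probability density on $B_s\subset\R^m$. For $0<p\le1$ we consider the property
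\begin{equation}\tag{$H_p$}
\|\Phi*U_s\|_\infty\lesssim s^{-p}\qquad\text{for all }0<s\le1.
\end{equation}
By covering, it extends to $s\le C$. The property $(H_1)$ holds, since $\Phi*U_s(y)=\langle\nu,U_s(\cdot-y)\rangle\le\|U_s\|_K\lesssim1/s$ by \eqref{smallball}. We will improve the exponent by alternating two comparisons, one localized in $\Omega$ and one in $\R^m$.

We recall three standard facts; see \cite[Chapter III]{Gia} and \cite{Lie}. Here $x_0\in\bar\Omega$, $\Omega_r=\Omega\cap B_r(x_0)$ and $0<r'\le r\le r_0$, for a small $r_0=r_0(\Omega)$.
\begin{enumerate}
\item[(a)] If $\nabla\cdot(w\nabla v)=0$ in $\Omega_r$, with the Neumann condition on $\partial\Omega\cap B_r(x_0)$, then $\int_{\Omega_{r'}}|\nabla v|^2\le C(r'/r)^d\int_{\Omega_r}|\nabla v|^2$.
\item[(b)] If $G\ge0$ is nondecreasing, $0<b<d$, and $G(r')\le C(r'/r)^dG(r)+Nr^b$ for all such $r',r$, then $G(r)\le C'(G(r_0)+N)r^b$.
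\item[(c)] If $0<\theta<1$ and $\int_{\Omega_r}|\nabla v|^2\le N^2r^{d-2+2\theta}$ for all $x_0,r$, then $v$ has $\theta$-H\"older seminorm at most $CN$.
\end{enumerate}

\begin{lemma}\label{stepA}
Assume $(H_p)$ and let $\theta=2/(2+p)$. Then $\|u\|_\theta\lesssim1$, and for all $x_0\in\bar\Omega$ and $r\le r_0$,
\begin{equation}\label{morrey}
\int_{\Omega_r}\big(|\nabla u|^2+\Phi(u)\big)dx\lesssim r^{d-p\theta}.
\end{equation}
\end{lemma}
\begin{proof}
Note that $p\theta=2-2\theta$. Let $v$ minimize $D$ among maps equal to $u$ outside $\Omega_r$, so that $D(u)-D(v)=D(u-v)$. We apply Lemma \ref{noise} with
\[
a(x)=s\,(1-|x-x_0|/r)_+^{2/3},\qquad s=r^\theta.
\]
Then $\int|\nabla a|^2\le Cs^2r^{d-2}=Cr^{d-p\theta}$.

Let $\nu_0$ be the image under $u$ of $\mu$ restricted to $\Omega\setminus\Omega_r$, and write $\tilde\nu=\nu_0+\sigma$. Since $K\ge0$,
\[
\|\nu\|_K^2\ge\|\nu_0\|_K^2+\int_{\Omega_r}\Phi(u)d\mu,\qquad\|\tilde\nu\|_K^2\le\|\nu_0\|_K^2+2\int\Phi\,d\sigma+\|\sigma\|_K^2.
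\]
The measure $\sigma$ is the integral over $x\in\Omega_r$ of the laws of $v(x)+a(x)\xi$. Using $(H_p)$ for the first estimate, and Minkowski's inequality with \eqref{smallball} for the second,
\[
\int\Phi\,d\sigma\lesssim\int_{\Omega_r}a^{-p}dx\le Cr^{d-p\theta},\qquad\|\sigma\|_K\lesssim\int_{\Omega_r}a^{-1}dx\le Cr^d/s\le Cr^{d/2}.
\]
The last step uses $s\ge r$ and $d\ge2$. Lemma \ref{noise} therefore yields
\[
D(u-v)+\int_{\Omega_r}\Phi(u)d\mu\lesssim r^{d-p\theta}.
\]
By (a), the function $G(r)=\int_{\Omega_r}|\nabla u|^2$ now satisfies the hypothesis of (b) with $b=d-p\theta$ and $N\lesssim1$. This proves \eqref{morrey}. The H\"older bound follows from (c), as $u$ has mean zero.
\end{proof}

\begin{lemma}\label{stepB}
The property $(H_p)$ implies $(H_{p\theta})$, where $\theta=2/(2+p)$.
\end{lemma}
\begin{proof}
Let $\delta\le s\le s_0$ and $R=s^\theta$, where the constant $s_0$ ensures that $s\le R/(4\sqrt m)$. Note that $s^2=R^{2+p}$. We work around an arbitrary point of $\R^m$, which we take as the origin.

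Since $R^{-2}\lesssim K$ on $B_{4R}$, the property $(H_p)$ gives $\nu(B_{3R})\lesssim R^{2-p}$. By Lemma \ref{stepA}, for $r=s/(C\Lambda^C)$ the map $u$ varies by less than $R$ on every set $\Omega_r$. Cover $u^{-1}(B_{2R})$ by such sets, centered at a maximal $r$-separated subset of $u^{-1}(B_{2R})$. They have bounded overlap, have measure at least $cr^d$, and lie in $u^{-1}(B_{3R})$. Summing \eqref{morrey} over them, we obtain
\begin{equation}\label{local}
\int_{u^{-1}(B_{2R})}\big(|\nabla u|^2+\Phi(u)\big)dx\lesssim R^{-p}\nu(B_{3R})\lesssim R^{2-2p}.
\end{equation}

Let $\chi(y)=\min\{1,(2-|y|/R)_+\}$, and let $\nu_\xi$ be the image of $\nu$ under $y\mapsto y+s\chi(y)\xi$. This map changes a difference $y-y'$ by a random vector of mean zero and length at most $\sqrt m(s/R)|y-y'|\le|y-y'|/4$. The change vanishes unless $y$ or $y'$ lies in $B_{2R}$. Since $|y|^2|\nabla^2K(y)|\le CK(y)$, Taylor's theorem and \eqref{local} give
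\[
\E\|\nu_\xi\|_K^2-\|\nu\|_K^2\le C(s/R)^2\int_{B_{2R}}\Phi\,d\nu\lesssim R^{2-p}.
\]
Next apply Lemma \ref{noise} with $v=u$ and $a=s\chi(u)$, for which $\tilde\nu=\E\nu_\xi$. Using \eqref{local} again, we find $\|\nu\|_K^2-\|\tilde\nu\|_K^2\lesssim R^{2-p}$. Adding the two estimates bounds a variance:
\begin{equation}\label{var}
\E\|\nu_\xi-\tilde\nu\|_K^2=\E\|\nu_\xi\|_K^2-\|\tilde\nu\|_K^2\lesssim R^{2-p}.
\end{equation}

We test this against $\sigma=U_{s/2}+U_s$. Since $\|\sigma\|_K\lesssim1/s$, it follows that $\E|\langle\nu_\xi-\tilde\nu,\sigma\rangle|\lesssim R^{1-p/2}/s=R^{-p}$. Now
\[
\langle\nu_\xi,\sigma\rangle=\int(K*\sigma)(y+s\chi(y)\xi)\,d\nu(y),\qquad(\Phi*\sigma)(-s\xi)=\int(K*\sigma)(y+s\xi)\,d\nu(y).
\]
The integrands agree on $B_R$. Outside $B_R$ both are at most $CK(y)\le C(K*U_R)(y)$. The integrals thus differ by at most $C(\Phi*U_R)(0)\lesssim R^{-p}$. As the density of $\xi$ is bounded below on the unit ball, we conclude that
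\[
\int\big|\Phi*\sigma-\langle\tilde\nu,\sigma\rangle\big|\,U_s\,dy\lesssim R^{-p}.
\]
The function $U_{s/2}-U_s$ has integral zero and modulus at most $CU_s$. Integrating $\Phi*\sigma$ against it, and recalling that the origin was arbitrary, gives
\[
\|\Phi*U_{s/2}*U_{s/2}-\Phi*U_s*U_s\|_\infty\lesssim s^{-p\theta}.
\]
We sum this over dyadic scales, using $(H_p)$ at scales above $s_0/2$. Since $U_s\le CU_s*U_s$, this proves the claim for $s\ge\delta$. For $s<\delta$ it follows from $\Phi\le C\Phi*U_\delta$, which holds because $K\le CK*U_\delta$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{upper}]
Each use of Lemma \ref{stepB} increases $1/p$ by $1/2$, so $(H_p)$ holds for arbitrarily small $p$. Consequently $\|u\|_\theta\lesssim1$ for each $\theta<1$, and $\|\Phi\|_\infty\le L^{o(1)}$. The first fact and Lemma \ref{basic} give the diameter, as well as the norm bound for $\beta<1$. The second gives the last claim of the proposition, because $\nu(\bar B_\delta(y))\le2\delta^2Z\,\Phi(y)$.

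For $x_0\in\bar\Omega$, consider $V(h)=(u(x_0+\delta h)-u(x_0))/\delta$ on $B_1\cap\delta^{-1}(\Omega-x_0)$. The H\"older bounds give $|V|\le L^{o(1)}$. By \eqref{EL}, $V$ solves a Neumann problem with uniformly smooth coefficients and boundary, and with right hand side $\rho(x_0+\delta h)F(V)$, where $F(y)=\delta\nabla\Phi(u(x_0)+\delta y)$. Since $|\nabla^jk|\le C_j\delta^{-j}k$, the function $F$ and each of its derivatives are bounded by $C\|\Phi\|_\infty$. The $W^{2,p}$ and Schauder estimates then bound each derivative of $V$ at $0$ by a polynomial in $\|V\|_\infty$ and $\|\Phi\|_\infty$. Hence $|\nabla^jT_\kappa|\le L^{j+o(1)}$ for each $j\ge1$. Non-integer orders follow by interpolation.
\end{proof}

\subsection{Loss of Regularity}
A smooth map is nearly constant in the normal direction at $\partial\Omega$. If $m\le d$, it is also nearly constant in $d-m+1$ directions wherever one of its components is close to its minimum. We begin by quantifying these two facts.

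\begin{lemma}\label{flat}
Let $1<\beta\le2$, let $v:\bar\Omega\to\R^m$ satisfy $\partial_\n v=0$, and suppose that $\lambda,r,t>0$ satisfy
\[
\|v\|_\beta\,r^\beta\le\lambda,\qquad\|\nabla v\|_\infty\,t\le\lambda,\qquad C_0r^2\le t\le r,
\]
where $C_0=C_0(\Omega)$ is large. Put $\tau=v_1-\min v_1$. Then there are constants $c,C$ depending only on $\Omega,\rho,m$ such that
\begin{equation}\label{glaeser}
r|\nabla\tau|\le C(\tau+\lambda)\quad\text{on }\bar\Omega,
\end{equation}
and such that the sets $N(x)=\{x'\in\Omega:\ cr\le|x'-x|\le r,\ |v(x')-v(x)|\le C\lambda\}$ satisfy
\begin{align}
\mu(N(x))&\ge c\,r\,t^{d-1}&&\text{if }\dist(x,\partial\Omega)\le r,\label{needle}\\
\mu(N(x))&\ge c\,r^{d-m+1}t^{m-1}&&\text{if }m\le d\text{ and }\tau(x)\le\lambda.\label{slab}
\end{align}
\end{lemma}
\begin{proof}
For $x,x+h\in\bar\Omega$ with $|h|\le r$, Taylor's theorem gives
\begin{equation}\label{taylor}
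|v(x+h)-v(x)-\nabla v(x)h|\le C\lambda.
\end{equation}
When $\dist(x,\partial\Omega)\le r$, let $\n$ be the inner normal at the nearest boundary point. The Neumann condition gives $r|\nabla v(x)\n|\le C\lambda$. The interior ball condition and $t\ge C_0r^2$ give
\begin{equation}\label{inside}
x+h\in\Omega\quad\text{whenever }|h|\le r\text{ and }h\cdot\n\ge t/4.
\end{equation}

To prove \eqref{glaeser} we use $\tau(x+h)\ge0$ in \eqref{taylor}. If $\dist(x,\partial\Omega)>r$, take $h$ of length $r$ opposite to $\nabla\tau(x)$. Otherwise the normal derivative is already controlled, and we take $h=\frac r2(\n+e)$, with $e\perp\n$ a unit vector opposite to the tangential part of $\nabla\tau(x)$.

In each of the cases \eqref{needle} and \eqref{slab} there is a subspace $V$, of dimension $j\ge1$, such that $|\nabla v(x)h|\le C\lambda$ on $V\cap B_r$. In the first case take $V=\R\n$. In the second take $j=d-m+1$ and $V$ orthogonal to $\nabla v_2(x),\dots,\nabla v_m(x)$, and use \eqref{glaeser}. Define
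\[
S=\{h:\ |h_V|\le r/2,\ |h_{V^\perp}|\le t/2\}.
\]
This set is convex and symmetric, has volume $cr^jt^{d-j}$, and satisfies $B_{t/2}\subset S\subset B_r$. By \eqref{taylor}, $|v-v(x)|\le C\lambda$ on $(x+S)\cap\Omega$.

Away from the boundary $x+S\subset\Omega$. Near it, half of the set $\frac12S+\frac t4\n\subset S$ satisfies the condition in \eqref{inside}. In either case at least a fraction $2^{-d-1}$ of $x+S$ lies in $\Omega$. The points with $|h|<cr$ form at most a fraction $(2c)^j$ of $S$, and can be discarded when $c$ is small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Fix $\gamma\in(1/\beta,1/\beta_*)$, so that $1/2<\gamma<1$. It suffices to derive a contradiction from the assumption that $\|T_\kappa\|_\beta\le L^{\beta\gamma}$ along a sequence $\kappa\to0$. For a small $\eta>0$, set
\[
r=\delta^\gamma,\qquad t=\delta^{1+\eta}.
\]
The assumption reads $\|u\|_\beta r^\beta\le\delta$. For small $\delta$ we also have $\|\nabla u\|_\infty t\le\delta$ by Proposition \ref{upper}, as well as $C_0r^2\le t\le r$ and $Z\le\delta^{-\eta}$. Thus Lemma \ref{flat} applies to $u$ with any $\lambda\ge\delta$.

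We will use test functions which separate the points of $N(x)$ from $x$. They have the form
\[
\phi(x)=\chi(x)\Theta(x/r),\qquad\Theta(x)=d^{-1/2}(\cos x_j,\sin x_j)_{j=1}^d\in\R^{2d},
\]
with $0\le\chi\le1$. Unit vectors satisfy $|\Theta-b\Theta'|\ge\frac12|\Theta-\Theta'|$ for $b\in[0,1]$. Therefore
\begin{equation}\label{sep}
|[\phi]|\ge c\qquad\text{whenever }\chi(x)=1\text{ and }x'\in N(x).
\end{equation}

\emph{The case $m\le d$.} Let $\tau=u_1-\min u_1$ and $M(\lambda)=\mu(\tau<\lambda)$. We first choose a scale at which $M$ is doubling. The gradient bound gives $M(\delta/2)\ge ct^d\ge\delta^{2d}$. Hence the product of the ratios $M(2\lambda)/M(\lambda/2)$ over $\lambda=4^j\delta$, $0\le j\le\eta\log_4L$, is at most $L^{2d}$. It follows that some $\lambda\in[\delta,\delta^{1-\eta}]$ satisfies
\begin{equation}\label{doubling}
M(2\lambda)\le4^{2d/\eta}M(\lambda/2).
\end{equation}

Next we use the first variation to control the negative term in the second variation. Take $i=1$ and the test function $\min\{\tau,2\lambda\}$ in \eqref{first}. The integrand on the left is then nonnegative. On the set $\mathcal P$ of pairs with $\min\{\tau(x),\tau(x')\}<\lambda$, it is at least $\min\{z_1^2,\lambda^2\}k^2$. Since $\lambda\ge\delta$, we have $\delta^2z_1^2k\le\min\{z_1^2,\lambda^2\}$. Together with \eqref{glaeser} this gives
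\begin{equation}\label{virial}
\iint_{\mathcal P}z_1^2k^3\le\frac Z{\delta^2}\int_{\{\tau<2\lambda\}}w|\nabla\tau|^2dx\le\frac{CZ\lambda^2}{\delta^2r^2}M(2\lambda).
\end{equation}

Now choose $\chi=\min\{1,(2-2\tau/\lambda)_+\}$. Then $|[\phi]|\le2$, and $[\phi]=0$ outside $\mathcal P$. By \eqref{glaeser}, $D(\phi)\le Cr^{-2}M(\lambda)$. Thus \eqref{second} and \eqref{virial} imply
\[
\iint|[\phi]|^2k^2\le\frac{CZ\lambda^2}{\delta^2r^2}M(2\lambda).
\]
On the other hand, $k\ge c\lambda^{-2}$ when $x'\in N(x)$. Keeping only the pairs with $\tau(x)<\lambda/2$ and $x'\in N(x)$, we obtain from \eqref{slab} and \eqref{sep} that
\[
\iint|[\phi]|^2k^2\ge c\,\lambda^{-4}r^{d-m+1}t^{m-1}M(\lambda/2).
\]
Comparing these bounds and using \eqref{doubling},
\[
\delta^{\gamma(d-m+3)}=r^{d-m+3}\le CZ\lambda^6\delta^{-2}t^{1-m}\le C\delta^{5-m-(m+6)\eta}.
\]
Since $\gamma(d-m+3)<5-m$, this is false for small $\eta$ as $\delta\to0$.

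\emph{The case $d=2<m$.} Take $\lambda=\delta$ and $x\in\partial\Omega$. By \eqref{needle}, a ball of radius $C\delta$ has $\nu$-measure at least $crt=c\delta^{1+\gamma+\eta}$. For $\eta<1-\gamma$ this contradicts the last bound in Proposition \ref{upper}.

\emph{The case $d=3<m$.} Since $m\ge4$, we have $mk^2-4|z|^2k^3\ge4\delta^2k^3$. Summing \eqref{second} over $i$ therefore gives
\[
4\delta^2\iint|[\phi]|^2k^3\le mZ\,D(\phi).
\]
Take $\lambda=\delta$ and $\chi=\min\{1,(2-\dist(\cdot,\partial\Omega)/r)_+\}$. Then $D(\phi)\le C/r$ and $\mu(\chi=1)\ge cr$. By \eqref{needle} and \eqref{sep}, the left side is at least $c\delta^{-4}r^2t^2$. Hence $\delta^{3\gamma}\le C\delta^{2-3\eta}$, which is false for small $\eta$ because $\gamma<2/3$.

These three cases exhaust the range $d+q\le6$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{exact}]
The upper bound is in Proposition \ref{upper}. The lower bound follows from the diameter when $\beta\le1$, and from Theorem \ref{lower} when $1<\beta\le2$. For $\beta>2$, the interpolation inequality $\|T\|_2^{\beta-1}\le C\|T\|_1^{\beta-2}\|T\|_\beta$ gives $\|T_\kappa\|_\beta\ge L^{2(\beta-1)-(\beta-2)-o(1)}$.
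\end{proof}

\subsection{The Critical Dimension}
For $v\in H^1(\Omega;\R^2)$, let $f_v$ be the density of $v_\#\mu$ and define
\[
\Sc(v)=D(v)+\log\int_{\R^2}f_v^2\,dy,
\]
with $\Sc(v)=\infty$ if there is no square integrable density. This is the SNE energy of \cite{CHMP}. We verify in the appendix that every limiting embedding minimizes $\Sc$.

\begin{proof}[Proof of Theorem \ref{critical}(i)]
Suppose that a minimizer $v$ of $\Sc$ has both properties. We may assume that $\beta<2$ and, after a translation, that $\min v_1=0$. Write $f=f_v$ and $M(\lambda)=\mu(v_1<\lambda)$.

Replacing $v_1$ by $v_1-\varepsilon(\lambda-v_1)_+$ stretches the half plane $\{y_1<\lambda\}$ by the factor $1+\varepsilon$. Differentiating $\Sc$ at $\varepsilon=0$ gives
\begin{equation}\label{limvirial}
\int_{\{y_1<\lambda\}}f^2dy=2\|f\|_{L^2}^2\int_{\{v_1<\lambda\}}w|\nabla v_1|^2dx.
\end{equation}
For small $\lambda$, Lemma \ref{flat} applies with $r=(\lambda/\|v\|_\beta)^{1/\beta}$ and $t=\lambda/\|\nabla v\|_\infty$. We now allow constants to depend on $v$. Using in turn \eqref{slab}, the inequality $2f(y)f(y')\le f(y)^2+f(y')^2$, and \eqref{limvirial} with \eqref{glaeser}, we find
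\begin{align*}
c\,r^{d-1}\lambda\,M(\lambda)&\le\iint_{\{y_1<\lambda,\ |y-y'|\le C\lambda\}}f(y)f(y')\,dydy'\\
&\le C\lambda^2\int_{\{y_1<C'\lambda\}}f^2dy\le C\lambda^4r^{-2}M(C'\lambda).
\end{align*}
Thus $M(\lambda)\le C\lambda^{3-(d+1)/\beta}M(C'\lambda)$. The exponent is positive, so by iteration $M(\lambda)$ vanishes faster than every power of $\lambda$. But $M(\lambda)\ge c\lambda^d$ because $v$ is Lipschitz, which is a contradiction.
\end{proof}

For the examples, observe that $\mu$ is the volume measure of the Riemannian metric $g=\rho^{2/d}|dx|^2$, and that $D$ is its Dirichlet energy. Let $\Gamma$ be the first nonzero Neumann eigenvalue of $(\Omega,g)$. We choose the data so that the corresponding eigenfunctions are coordinates on the sphere $S^5$.

For $d=5$, take
\[
\Omega=B_1,\qquad\rho(x)\propto(1+|x|^2)^{-5}.
\]
By stereographic projection $(\Omega,g)$ is a round hemisphere. Its Neumann eigenfunctions are the spherical harmonics which are even across the equator. The eigenspace of $\Gamma$ is therefore spanned by the coordinates $\omega_i=2x_i/(1+|x|^2)$, $1\le i\le5$.

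For $d\ge6$, write $x=(\hat x,\check x)\in\R^6\times\R^{d-6}$, and for a small $b>0$ take
\begin{equation}\label{shell}
\Omega=\{(|\hat x|-1)^2+|\check x|^2<b^2\},\qquad\rho(x)\propto|\hat x|^{-d}.
\end{equation}
In the coordinates $\varrho=|\hat x|$ and $\omega=\hat x/\varrho\in S^5$, the metric $g$ is a constant multiple of the product metric
\[
|d\omega|^2+\varrho^{-2}(d\varrho^2+|d\check x|^2).
\]
The second factor is a small ball, whose first nonzero Neumann eigenvalue $\sigma_1$ is at least $cb^{-2}$. The eigenvalues of $S^5$ are $\ell(\ell+4)$. Once $\sigma_1>5$, the eigenspace of $\Gamma$ is thus spanned by $\omega_1,\dots,\omega_6$.

In both examples $(\omega_1,\omega_2)$ is distributed like two coordinates of a uniform point of $S^5$. Its density is $f_0(y)=\frac2\pi(1-|y|^2)_+$, which has $\int|y|^2f_0=\frac13$ and $\int f_0^2=\frac4{3\pi}$.

\begin{proof}[Proof of Theorem \ref{critical}(ii)]
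If a probability density $f$ on $\R^2$ has $\int|y|^2f=\frac13$, then $\int ff_0\ge\frac2\pi(1-\frac13)=\int f_0^2$. By Cauchy--Schwarz, $\int f^2\ge\int f_0^2$. After rescaling, this shows that $\int f_v^2\ge4/(9\pi V)$ for every $v$ with $\Sc(v)<\infty$, where $V=\int|v|^2d\mu$. If $v$ has mean zero, it follows that
\[
\Sc(v)\ge\Gamma V+\log\frac4{9\pi V}\ge1+\log\frac{4\Gamma}{9\pi}.
\]
Both inequalities are equalities for $v=\sqrt{3/\Gamma}\,(\omega_1,\omega_2)$. Every minimizer of mean zero must therefore satisfy $D(v)=\Gamma V$. Its components then lie in the eigenspace of $\Gamma$, so they are real analytic on $\bar\Omega$ and satisfy the Neumann condition.
\end{proof}

\begin{proof}[Proof of Theorem \ref{smooth}]
We use the data \eqref{shell} and regard $S^5$ as a subset of $\R^m$. In this proof $u$ denotes the map $a\omega$, where $a\ge0$ minimizes $\Gamma a^2+\log Z(a\omega)$. We will show that $u$ is a global minimizer. With $z$, $k$ and $Z$ defined from $u$ as before, put
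\[
W=k^2/Z,\qquad Q(\phi)=\iint W|[\phi]|^2.
\]
The functions $|\omega-\omega'|^{-2}$ and $|\omega-\omega'|^{-4}$ are both integrable on $S^5$. Since $Z(\omega)\le C$ and $Z(a\omega)\ge(\delta^2+4a^2)^{-1}$, the number $a$ stays in a compact subset of $(0,\infty)$ as $\delta\to0$. Stationarity in $a$ gives $\Gamma a^2=D(u)=Q(u)$, and $Q(u)\to1$ by dominated convergence. Hence for small $\delta$ we have $\int W\,d\mu(x')\le C_1\Gamma$, where $C_1$ is an absolute constant. We fix $b$ so that $\sigma_1>\max\{5,10C_1\}$.

We claim that $Q\le D$. The kernel $W$ depends only on $\omega\cdot\omega'$, so by the Funk--Hecke formula both forms are diagonal in a product basis of Neumann eigenfunctions, normalized in $L^2(\mu)$. If such an eigenfunction is nonconstant in the second factor, then
\[
Q=2\int W\,d\mu(x')\le2C_1\Gamma\le\Gamma\sigma_1/5\le D.
\]
Otherwise it is a spherical harmonic of some degree $\ell$, and
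\[
Q=2\int W\,\big(1-P_\ell(\omega\cdot\omega')\big)\,d\mu(x'),\qquad D=\Gamma\,\ell(\ell+4)/5.
\]
Here $P_\ell$ is the Gegenbauer polynomial of $S^5$ with $P_\ell(1)=1$. For $\ell=1$ the two values agree, because $D(u)=Q(u)$. For $\ell\ge2$, the derivative $P_\ell'$ is again a Gegenbauer polynomial of positive index, so its modulus on $[-1,1]$ is largest at $1$ \cite[Theorem 7.33.1]{Sze}. As $P_\ell'(1)=\ell(\ell+4)/5$, we get $1-P_\ell(s)\le\frac15\ell(\ell+4)(1-s)$. Comparison with $\ell=1$ proves the claim.

For any $v\in H^1(\Omega;\R^m)$, Jensen's inequality and $\log s\ge1-1/s$ give
\[
\log\frac{Z(v)}Z\ge\frac1Z\iint k\log\frac{k([v])}k\ge\frac1Z\iint k\Big(1-\frac k{k([v])}\Big)=Q(u)-Q(v)\ge D(u)-D(v).
\]
Thus $Lu$ minimizes $\KL$. Equality forces $|[v]|=|[u]|$ almost everywhere, so every minimizer is a rigid image of $La\omega$. Since $a$ is bounded, the norm estimates follow.
\end{proof}

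\section{Appendix}
\subsection*{Construction of the Random Competitor}
Here we prove Lemma \ref{noise}. Fix an even function $\varphi\ge0$ in $C_c^\infty(B_1)$ with $\int\varphi^2=1$, and put $\varphi_{x,a}=a^{-d/2}\varphi((\cdot-x)/a)$. Testing $m$ independent white noises on $\R^d$ against $\varphi_{x,a}$ defines a smooth Gaussian field $G(x,a)\in\R^m$ for $a>0$. Each $G(x,a)$ is standard normal, and by scaling $\E|\nabla_{x,a}G|^2\le Ca^{-2}$.

Let $\psi$ be the odd $4$-periodic function with slopes $\pm1$ which is the identity on $[-1,1]$. We apply it to vectors componentwise, and let $\xi$ have the law of $\psi(G(x,a))$. The preimages of a point under $\psi$ form two arithmetic progressions. Hence $\psi$ maps any normal variable of variance $s^2\le1$ to a variable with density at most $C/s$. The density of $\xi$ is also at least the normal density on $[-1,1]^m$, so $\xi$ has the stated properties.

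Define
\[
\zeta(x)=a(x)\,\psi\big(G(x,a(x))\big),
\]
with $\zeta=0$ where $a=0$. On $\{a>0\}$ the chain rule gives $\E|\nabla\zeta|^2\le C(1+|\nabla a|^2)$. The same bound holds if the prefactor $a$ is replaced by $(a-\varepsilon)_+$. Letting $\varepsilon\to0$ shows that $\zeta\in H^1(\Omega;\R^m)$ almost surely. Since $\zeta$ and $-\zeta$ have the same law, the cross term in $\E D(v+\zeta)$ vanishes, and
\begin{equation}\label{Dnoise}
\E D(v+\zeta)\le D(v)+C\int_\Omega|\nabla a|^2dx+C\mu(a>0).
\end{equation}

We turn to the repulsion, writing $a=a(x)$ and $a'=a(x')$. If $|x-x'|\ge a+a'$, then $\zeta(x)$ and $\zeta(x')$ are independent. These pairs contribute at most $\|\tilde\nu\|_K^2$ to $\E Z(v+\zeta)/Z$.

For the other pairs we may assume that $a'\le a$, so that $|x-x'|<2a$. Suppose first that $a'>0$, and let $b=\int\varphi_{x,a}\varphi_{x',a'}\in[0,1]$ be the correlation. The probability densities $\varphi_{x,a}^2$ and $\varphi_{x',a'}^2$ have means $x$ and $x'$ and are supported in $B_{3a}(x)$. Therefore
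\[
|x-x'|\le3a\,\|\varphi_{x,a}^2-\varphi_{x',a'}^2\|_{L^1}\le6a\sqrt{2(1-b)}.
\]
Given $G(x',a')$, the components of $G(x,a)$ are independent normal variables with variance $1-b^2\ge|x-x'|^2/(72a^2)$. The conditional density of $\zeta(x)$ is then at most $C|x-x'|^{-m}$. If $a'=0$, the same density bound holds without conditioning. By \eqref{smallball}, and because $d\ge2$,
\[
\E Z(v+\zeta)/Z-\|\tilde\nu\|_K^2\lesssim\mu(a>0)\int_{\{h\in\R^d:\,|h|<2\}}\max\{|h|,\delta\}^{-2}dh\lesssim\mu(a>0).
\]
Using $v+\zeta$ in \eqref{min}, taking expectations and adding \eqref{Dnoise} proves the lemma.

\subsection*{Derivation of the Limiting Energy}
Let $m=2$ and $k_\delta=k/(2\pi\Lambda)$. For each fixed $s>0$, as $\delta\to0$,
\[
\int_{B_s}k_\delta=\frac{\log(1+s^2/\delta^2)}{2\Lambda}\to1,\qquad\sup_{|y|\ge s}k_\delta(y)\to0.
\]
Hence $k_\delta*F\to F$ uniformly whenever $F$ is bounded, integrable and uniformly continuous. If $\Sc(\tilde v)<\infty$, we may take $F$ to be the autocorrelation of $f_{\tilde v}$. This gives $Z(\tilde v)/(2\pi\Lambda)\to\int f_{\tilde v}^2$, which is the limiting repulsion identified in \cite{CHMP}.

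Now let normalized minimizers $u$ converge in $L^2$ to $v$. Since $D(u)\le1$, we have $D(v)\le\liminf D(u)$. For $F\in C_c(\R^2)$, positive definiteness gives
\[
\frac{Z(u)}{2\pi\Lambda}\ge2\int_\Omega(k_\delta*F)(u)\,d\mu-\int F\,(k_\delta*F)\,dy\ \longrightarrow\ 2\int_\Omega F(v)\,d\mu-\int F^2dy.
\]
The left side is bounded by Lemma \ref{basic}. Taking the supremum over $F$ shows that $v_\#\mu$ has a density in $L^2$, with $\int f_v^2\le\liminf Z(u)/(2\pi\Lambda)$. We may therefore subtract $\log(2\pi\Lambda)$ and pass to the limit in
\[
D(u)+\log Z(u)\le D(\tilde v)+\log Z(\tilde v).
\]
This yields $\Sc(v)\le\Sc(\tilde v)$, so $v$ minimizes $\Sc$.

\end{document}
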